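\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ldim}{\mathrm{Ldim}}

\title{Competing Bandits with Arbitrarily Many Latent Environments and No Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study decentralized matching markets in which a latent environment, chosen by an adversary, resets the preferences of both sides in every round. Each agent sees a private context, makes one proposal, and observes only its own outcome. Existing algorithms run Gale--Shapley separately in each environment, so their regret bounds are linear in the number of environments. We show that this number need not enter the bound at all. Without communication, the agent-optimal stable matching can be tracked only if each agent's partner is a function of its own context. Suppose that these functions belong to known classes of Littlestone dimension $D$. We give an algorithm with which agents who share nothing but a random seed play the exact agent-optimal stable matching in all but $\widetilde{O}(\sqrt{DT})$ of $T$ rounds, up to factors polynomial in the market size, the feature dimension and the inverse reward gap. The dependence on $D$ and $T$ is optimal up to logarithms, even for a central planner. The result covers continuous families of environments and needs no spectral condition on the feature sequence.
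\end{abstract}

\section{Introduction}

In a two-sided matching market, $N$ agents compete for $K$ arms, and an outcome is \emph{stable} if no agent and arm would both rather be matched to each other. When preferences are fixed, the procedure of \citet{gs} reaches the stable matching that is best for the agents within $N^2$ rounds of proposals. Decentralized bandit algorithms for such markets typically estimate the preferences, run this procedure, and then repeat its output.

This plan is in trouble when preferences depend on a changing context. A market that lasts for one round leaves no time for a chain of rejections: every agent must name its stable partner at the first attempt. \citet{parikh} introduced \emph{latent environments} to deal with this. In their model only $E$ preference profiles occur, and each agent can recognize the active one from its own ranking. The agents keep a separate Gale--Shapley run for each environment and synchronize through an information board. Under a spectral condition on the features, the regret is $O(\log T+EN^2)$, where we suppress the other parameters. They argue that arbitrarily varying features may cause linear regret, and they ask how to handle an arbitrarily large, or continuous, set of environments and how to remove the spectral condition.

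The term $EN^2$ comes from solving each environment from scratch. The number of preference profiles can be exponential, and no profile need ever repeat. The question is therefore whether a decentralized market can \emph{generalize}. Can acceptances and rejections in past environments teach the agents the stable matching of an environment that none of them has seen? We prove that they can, as soon as each agent's stable partner would be learnable from its context by ordinary supervised online learning.

\emph{Motivating example:} On a delivery platform, weather, traffic and local events determine both how couriers value jobs and how merchants rank couriers. No two evenings are alike. A courier sees only her own list of offers, applies for one, and learns whether she got it. She is never told her stable partner, and a rejection may be the result of a competitor's mistake. She would like a rule that maps her list to the right application.

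\subsection{Our Contribution}

\emph{Regret independent of the number of environments:} Give agent $i$ a class $\Pi_i$ of maps from contexts to arms, and suppose that one map from each class together produce the agent-optimal stable matching. Let $H=\sum_i\ln|\Pi_i|$, let $d$ be the feature dimension and let $\Delta$ be the reward gap. Our algorithm misses that matching in
\[
\widetilde O\Big(\sqrt{N^5K\,T\,(H+d/\Delta^2)}\Big)
\]
rounds in expectation (Theorem~\ref{thm:main}). This also bounds the regret of every agent. For infinite classes, the Littlestone dimension replaces $\ln|\Pi_i|$. There is no information board, no spectral condition, and no requirement that anyone can identify the environment. The preferences of the arms are unknown and may change in every round. Corollary~\ref{cor:linear} applies the theorem to a continuum of environments, which answers the questions of \citet{parikh}.

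\emph{Algorithm:} In Quantile Gale--Shapley (Q-GS), an agent keeps weights on its policies and aims at a quantile of their recommendations. It revises the weights when an acceptance or a rejection surprises it. Such a revision can hurt the agent's correct policy. The key step, Lemma~\ref{lem:surprise}, shows that these losses are repaid to the correct policies of other agents, so that the market as a whole makes progress.

\emph{Limits of learning:} For finite families of environments we determine exactly when stable play can be learned without communication (Corollary~\ref{cor:criterion}). The distinct rankings assumption of earlier work is sufficient but not necessary. We also show that the square-root rate and the dependence on the Littlestone dimension are unavoidable, even with known rewards and a central planner (Theorem~\ref{thm:lower}).

\subsection{Related Work}

\emph{Markets and Bandits:} For static markets see \citet{liu20,liu21,basu,kong}. \citet{etesami} study exponential weights in a static matching game. Work on changing markets limits the drift of the rewards \citep{ghosh} or the number of changes \citep{muthirayan}, or pays for the time of the last change \citep{chen}. We count mismatched rounds as \citet{chen} do, but allow a new market in every round.

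\emph{Contextual Markets:} The closest works are \citet{parikh} and \citet{lin}. The latter gives centralized algorithms for stochastic and adversarial contexts when the arms' preferences are fixed and known. Its decentralized extension no longer needs to know $E$, but keeps the distinct rankings assumption and the term $EN^2$.

\emph{Online Learning and Fractional Matchings:} It is not enough to give each agent a no-regret contextual bandit algorithm: repeated play of the agent-\emph{pessimal} stable matching has no external regret. Several of our ingredients come from elsewhere. Rounding at a common quantile is due to \citet{teo}, and Lemma~\ref{lem:surprise} is a linear inequality for the stable matching polytope of \citet{rothblum}, in a form that proposals can test. Mistake-driven multiplicative updates go back to \citet{littlestone}, and random paid queries are standard in label efficient prediction \citep{cls}. Raising the weights of ignored experts is an idea from apple tasting \citep{chase}, and our lower bound adapts the class of singletons used in that literature \citep{hll}.

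\subsection{Preliminaries and Notation}

We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. Norms are Euclidean, and $\widetilde O$ hides logarithmic factors. Appendix~\ref{app:not} lists the main symbols.

Suppose that $K\ge N$ and all preferences are strict and complete. Then there is a stable matching that every agent weakly prefers to every other stable matching \citep{gs}; it is called \emph{agent-optimal}. In any stable matching, the arms that an agent prefers to its outcome are held by the other $N-1$ agents. Hence every agent is matched to one of its top $N$ arms, and the set of stable matchings depends on the agents' rankings only through their ordered top-$N$ lists.

For a class $\Pi$ of maps into $[K]$, the \emph{Littlestone dimension} $\Ldim(\Pi)$ equals the smallest $D$ for which some deterministic online predictor, shown each true label after predicting, makes at most $D$ mistakes on every sequence labelled by a member of $\Pi$. For a binary class it is also the largest depth of a complete binary tree of inputs in which the labels along every branch agree with some member \citep{littlestone,daniely}.

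\section{Problem Setup}

\subsection{Contextual Matching Market}

There are $N$ agents, $K\ge N$ arms and $T\ge2$ rounds. In round $t$ an environment $e(t)$ from an arbitrary set $\mathcal E$ is active. It determines a strict priority order over the agents for every arm, and a private \emph{context} $s_i(t)$ for every agent $i$. The context contains feature vectors $x_{i1}(t),\dots,x_{iK}(t)\in\mathbb R^d$ of norm at most one, and possibly other information. The mean rewards are
\[
\mu_{ij}(t)=\langle x_{ij}(t),\theta_i\rangle\in[0,1],
\]
where $\theta_i$ is unknown and $\|\theta_i\|\le1$. The $K$ means of an agent are distinct and define its preferences.

The agents simultaneously propose to one arm each, and every arm accepts its highest priority proposer. An accepted agent receives its mean reward plus independent, zero-mean, $1$-subgaussian noise. A rejected agent receives zero. An agent observes its own context, whether it was accepted, and its own reward. It knows $N,K,T$ and its own index.

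The agents exchange no messages, but they share a random seed $\xi_1,\xi_2,\dots$, drawn in advance. An adversary chooses $e(t)$ as a function of everything that happened before round $t$, and $\xi_t$ is independent of that history and of $e(t)$. In particular, $\xi_t$ says nothing about the current market.

\subsection{Policies and Regret}

Let $m(t)$ be the realized matching and $m^*(t)$ the agent-optimal stable matching of round $t$. We measure
\[
R_T^{(i)}=\sum_{t=1}^T\big(\mu_{i,m_i^*(t)}(t)-\mu_{i,m_i(t)}(t)\big),\qquad
M_T=\sum_{t=1}^T\one\{m(t)\ne m^*(t)\},
\]
where an unmatched agent has mean reward zero. We also let $U_T$ be the number of rounds in which $m(t)$ is not stable. The \emph{mismatch count} $M_T$ bounds both $U_T$ and every regret $R_T^{(i)}$.

A \emph{policy} for agent $i$ maps its contexts to arms. A \emph{profile} $\pi=(\pi_1,\dots,\pi_N)$ recommends $\pi(t)=(\pi_i(s_i(t)))_{i\in[N]}$ in round $t$. Agent $i$ is given a class $\Pi_i$ of policies, and need not know the classes of the others.

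\paragraph{Necessity of Locality:} Call a set of environments \emph{local} if one profile recommends the agent-optimal stable matching in all of them. Equivalently, each agent's partner is a function of its own context. Call the set \emph{weakly local} if one profile recommends some stable matching in each of them.

\begin{proposition}\label{prop:local}
Let the environments be drawn independently and uniformly from a finite set $\mathcal E_0$. If $\mathcal E_0$ is not local, every algorithm has $\E[M_T]\ge T/|\mathcal E_0|$. If it is not weakly local, every algorithm has $\E[U_T]\ge T/|\mathcal E_0|$.
\end{proposition}
\begin{proof}
Given the history and the agents' randomness, the proposals in round $t$ are those of a profile that is independent of $e(t)$. This profile fails in at least one environment.
\end{proof}

Locality is weaker than being able to identify the environment. For example, the adversary may secretly rearrange the arms' priorities in any way that preserves $m^*(t)$. \citet{parikh} justify their distinct rankings assumption with a market in which one agent has the same ranking, but different stable partners, in two environments. What that example violates is locality.

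\section{The Quantile Gale--Shapley Algorithm}\label{sec:alg}

We describe Q-GS for finite classes. Infinite classes are replaced by finite sets of experts in Appendix~\ref{app:inf}.

\emph{Rankings:} Agent $i$ maintains a matrix $V_i$ and a vector $v_i$. In round $t$ it computes the forecasts of \citet{vovk} and \citet{aw},
\begin{equation}\label{eq:vaw}
\hat\mu_{ij}(t)=x^\top(V_i+xx^\top)^{-1}v_i,\qquad x=x_{ij}(t).
\end{equation}
It ranks the arms by these forecasts, breaking ties by index. From now on, $\succ_i$ denotes this \emph{estimated} ranking, and the agent's \emph{list} consists of its first $N$ arms.

\emph{Targets:} Agent $i$ also maintains a probability distribution $w_i$ on $\Pi_i$. For each of the first $N-1$ arms $j$ of the list, let
\[
\Pi_i[j]=\{\pi\in\Pi_i:\pi(s_i(t))\succeq_i j\}.
\]
For the $N$-th arm let $\Pi_i[j]=\Pi_i$. Put $F_{ij}=w_i(\Pi_i[j])$. This is the agent's confidence that it can get $j$ or something better, and it is nondecreasing along the list. For $\tau\in(0,1]$, the \emph{target} of agent $i$ is
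\begin{equation}\label{eq:target}
b_i(\tau)=\text{the first arm $j$ of the list with }F_{ij}\ge\tau .
\end{equation}
A smaller threshold gives a more ambitious target. The operation $\textsc{Reweight}(P,\sigma)$ multiplies the weights of the policies in $P$ by $e^\sigma$ and then normalizes $w_i$.

\emph{Three kinds of rounds:} A \emph{sample} round collects rewards without collisions. In a \emph{probe} round, the seed names an arm and a threshold, and all agents who like that arm at least as much as their targets propose to it. An agent is surprised if it is accepted above its target or rejected at its target, and only surprised agents update. Probes drive the targets towards stability. In a \emph{play} round, each agent proposes to its target at a fixed threshold and slightly favours the policies that promised more. This pressure selects the agent-optimal matching among the stable ones.

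The only free parameter is a common rate $p\in(0,1/4]$. The others are
\begin{equation}\label{eq:par}
\tau_1=\frac1{4N},\quad \tau_0=\frac1{44N^3T},\quad \Lambda=\ln\frac{\tau_1}{\tau_0}=\ln(11N^2T),\quad
\eta=\frac1{20N^2},\quad \gamma=\frac{p\,\eta}{128N^3K\Lambda}.
\end{equation}

\begin{algorithm}[ht]
\caption{Q-GS: Quantile Gale--Shapley (at agent $i$)}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $w_i$ uniform on $\Pi_i$, $V_i=I_d$, $v_i=0$
\For{$t=1,\dots,T$}
\State Observe $s_i(t)$ and compute $\succ_i$ and $b_i(\cdot)$ from \eqref{eq:vaw} and \eqref{eq:target}
\State Read three independent values from $\xi_t$:
\Statex \hspace{3.5em} a mode, equal to sample, probe or play with probabilities $p$, $p$, $1-2p$;
\Statex \hspace{3.5em} a uniform arm $a\in[K]$; a threshold $\tau\in[\tau_0,\tau_1]$ with density $1/(\Lambda\tau)$
\If{the mode is sample}
\State Propose to $j=1+((i+a)\bmod K)$ and observe the reward $r$
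\State $V_i\gets V_i+x_{ij}(t)x_{ij}(t)^\top$, \quad $v_i\gets v_i+r\,x_{ij}(t)$
\ElsIf{the mode is probe}
\State Propose to $a$ if $a\succeq_i b_i(\tau)$, and to $b_i(\tau)$ otherwise
\State \textbf{if} $a\succ_i b_i(\tau)$ and accepted \textbf{then} $\textsc{Reweight}(\Pi_i[a],\eta)$
\State \textbf{if} $a=b_i(\tau)$ and rejected \textbf{then} $\textsc{Reweight}(\Pi_i[a],-\eta)$
\Else
\State Propose to $b_i(\tau_1)$
\State $\textsc{Reweight}(\{\pi\in\Pi_i:\pi(s_i(t))\succ_i b_i(\tau_1)\},\gamma)$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis}

\emph{Minimum Gap and Exceptional Rounds:} As in \citet{parikh}, let $\Delta(t)$ be the smallest difference, over all agents, between two of an agent's $\min(N+1,K)$ largest means in round $t$. For a profile $\pi$ and $\Delta>0$, define
\[
C_T(\pi,\Delta)=\#\{t\le T:\ \pi(t)\ne m^*(t)\ \text{ or }\ \Delta(t)<\Delta\}.
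\]
This is zero if $\pi$ witnesses locality and the gap is always at least $\Delta$. The algorithm does not need to know it.

\begin{theorem}\label{thm:main}
Let $H=\sum_i\ln|\Pi_i|$ and let all agents run Q-GS. There is a universal constant $c$ such that, for every adversary, every $\pi^*\in\Pi_1\times\dots\times\Pi_N$, every $\Delta\in(0,1]$ and every agent $i$,
\[
\E[R_T^{(i)}]\le\E[M_T]\le c\left(pT+\frac{N^5K\Lambda}{p}\Big(H+\frac{d\ln T}{\Delta^2}\Big)+N^4\Lambda\,\E[C_T(\pi^*,\Delta)]\right).
\]
For classes of finite Littlestone dimension, the same bound is achieved with $H=\ln(KT+1)\sum_i\Ldim(\Pi_i)$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Let $p$ be the smaller of $1/4$ and the value that balances the first two terms. Since also $M_T\le T$, we obtain
\begin{equation}\label{eq:tuned}
\E[M_T]=O\left(\sqrt{N^5K\Lambda T\Big(H+\frac{d\ln T}{\Delta^2}\Big)}+N^4\Lambda\,\E[C_T(\pi^*,\Delta)]\right).
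\end{equation}
If $\Delta$ is unknown, tuning $p$ as though $\Delta=1$ multiplies the first term by at most $1/\Delta$.

\paragraph{Remark on Regret Scaling:} The bound depends neither on $|\mathcal E|$ nor on how often the stable matching changes. Policies may also take the agent's top-$N$ list as an argument. The algorithm then supplies its estimated list, and the proof uses the correctness of $\pi^*$ only in rounds where all lists are right. This covers the model of \citet{parikh}: the maps that return the first arm on all but at most $E$ lists form a class of dimension at most $E$. For small $E$, and under their assumptions, their logarithmic bound is the better one. Theorem~\ref{thm:lower} shows that such a bound is impossible in our setting.

\section{Continuous Environments and a Criterion for Learnability}

\subsection{A Continuum of Environments}

Suppose that each arm ranks the agents by real-valued priority scores.

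\begin{definition}[Linear market]
The market is $(q,L)$-linear if each agent $i$ can compute from its context a vector $\psi_i(t)\in\mathbb R^q$, with $\|\psi_i(t)\|\le1$, that has the following property. Each of the $NK$ mean rewards and $NK$ priority scores of the market equals $\langle\beta,\psi_i(t)\rangle$ for a fixed unknown vector $\beta$ with $\|\beta\|\le L$. The vector may depend on $i$ and on the quantity it represents.
\end{definition}

Here are two examples.
\begin{enumerate}
\item The environment is an arbitrary point $z(t)$ of a unit ball. Features are $x_{ij}(t)=A_{ij}z(t)$ and priority scores are $\langle\phi_{ji},z(t)\rangle$, for unknown matrices and vectors of norm at most one. Agent $i$ sees only its own features, that is, $A_iz(t)$, where $A_i$ stacks $A_{i1},\dots,A_{iK}$. Suppose that $\|A_iz\|\ge\alpha\|z\|$ for all $i$ and $z$. This is the continuous counterpart of distinct rankings, and it places no condition on the sequence $z(t)$. Taking $\psi_i(t)=A_iz(t)/\sqrt K$ and applying the pseudoinverse of $A_i$ shows that the market is $(Kd,\sqrt K/\alpha)$-linear.
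\item All agents see the same adversarial arm features $x_j(t)$, as in \citet{lin}, and the arms have fixed but unknown priorities. Use integers in $[N]$ as priority scores, and take $\psi_i(t)=(1,x_1(t),\dots,x_K(t))/\sqrt{K+1}$. The market is $(Kd+1,N\sqrt{K+1})$-linear.
\end{enumerate}

\begin{corollary}\label{cor:linear}
In a $(q,L)$-linear market, fix $\Delta\in(0,1]$. Let $C$ count the rounds in which $\Delta(t)<\Delta$ or two priority scores of one arm differ by less than $\Delta$. Agents who know $q,L,\Delta$ can achieve, without communication,
\[
\E[M_T]=\widetilde O\Big(\sqrt{N^5KT\,(N^2Kq+d/\Delta^2)}+N^4\,\E[C]\Big).
\]
\end{corollary}
\begin{proof}
The ball of radius $L$ in $\mathbb R^q$ has a $\Delta/3$-net of size at most $(1+6L/\Delta)^q$. A policy of agent $i$ chooses a net point for each of the $2NK$ quantities and evaluates them at $\psi_i(t)$. It breaks ties by index, computes the agent-optimal stable matching of the resulting market, and returns the partner of $i$. Thus $H\le2N^2Kq\ln(1+6L/\Delta)$. Let $\pi_i^*$ use the net points nearest to the true vectors. It errs by at most $\Delta/3$ on each quantity. Outside the $C$ exceptional rounds it therefore recovers all priorities and all top-$N$ lists. Hence $C_T(\pi^*,\Delta)\le C$, and \eqref{eq:tuned} applies.
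\end{proof}

\subsection{Stability under Weak Locality}

It can happen that some stable matching is determined locally although the agent-optimal one is not. For this case we modify Q-GS. We set $\gamma=0$ and $p=\eta=T^{-1/4}/2$, draw $\tau$ uniformly from $(0,1)$, and propose to $b_i(\tau)$ in play rounds.

\begin{theorem}\label{thm:stable}
Let $H$, $\pi^*$ and $\Delta$ be as in Theorem~\ref{thm:main}. Let $C'$ count the rounds in which $\pi^*(t)$ is not a stable matching or $\Delta(t)<\Delta$. The modified algorithm satisfies
\[
\E[U_T]=O\Big((N^2+KH)\,T^{3/4}+\frac{N^3Kd\sqrt T\ln T}{\Delta^2}+N^2T^{1/4}\,\E[C']\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:stable}. Together, the two theorems give the converse of Proposition~\ref{prop:local}.

\begin{corollary}\label{cor:criterion}
Let $\mathcal E$ be finite, and let each agent know the set of contexts that it may see. Then $\E[M_T]=o(T)$ is achievable against all adversaries if and only if $\mathcal E$ is local. Likewise, $\E[U_T]=o(T)$ is achievable if and only if $\mathcal E$ is weakly local.
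\end{corollary}
\begin{proof}
Necessity is Proposition~\ref{prop:local}. For sufficiency, let $\Pi_i$ contain all policies of agent $i$. The gap is bounded away from zero because $\mathcal E$ is finite. Apply Theorem~\ref{thm:main} with $p=T^{-1/2}/4$, or Theorem~\ref{thm:stable}.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Let $\mathcal H$ be a class of binary functions, and consider the following market with two agents and two arms. Rewards are known and noiseless. Both agents value arm $1$ at $1$ and arm $2$ at $1/2$, and both see the same context $s$. For an unknown $h\in\mathcal H$, arm $1$ prefers agent $1$ if $h(s)=1$ and agent $2$ otherwise. Arm $2$ has a fixed priority order.

The unique stable matching gives arm $1$ to the agent it prefers. So the market is local, its gap is $1/2$, and the correct policies lie in two relabelled copies of $\mathcal H$. When $\Ldim(\mathcal H)=D\ge1$, Theorem~\ref{thm:main} gives $\E[M_T]=O(\sqrt{DT}\ln T)$.

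\begin{theorem}\label{thm:lower}
Consider any algorithm, even a central planner that sees the observations of both agents. Each of the following bounds holds for some $h\in\mathcal H$ and some fixed sequence of contexts.
\begin{enumerate}
\item[(a)] For every class $\mathcal H$, $\E[M_T]\ge\frac12\min(T,\Ldim(\mathcal H))$.
\item[(b)] For all $D\ge1$ and $T\ge4D$, there is a class of dimension at most $D$ for which $\E[M_T]\ge\sqrt{DT}/6$.
\item[(c)] Add one context in which the two rewards of agent $1$ are swapped. Then there is a class of dimension at most $1$ for which $\max_i\E[R_T^{(i)}]\ge\lfloor\sqrt T\rfloor/8$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. By (a), these markets are learnable exactly when the Littlestone dimension is finite. By (b), communication cannot improve the worst-case dependence of the mismatch count on $D$ and $T$ by more than a logarithmic factor. Part (c) shows that $\sqrt T$ is also needed for the regret itself, where gains in some rounds can offset losses in others.

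\section{Conclusion and Future Work}

A decentralized market does not have to solve its environments one at a time. If each agent's stable partner is a learnable function of its own context, acceptances and rejections suffice to learn all of these functions together, at a rate that is optimal in the horizon and the Littlestone dimension up to logarithms. Several questions remain. Q-GS enumerates its policies, so it is not computationally efficient for the classes in Corollary~\ref{cor:linear}. We have not optimized the powers of $N$ and $K$. We also do not know whether the shared seed is needed, or whether the exponent $3/4$ under weak locality can be reduced.

\appendix

\section{Notations}\label{app:not}

\begin{center}
\begin{tabular}{l|l}
Notation & Meaning (within one round)\\ \hline
$\succ_i$ & Estimated ranking of agent $i$\\
$F_{ij}$ & Weight of $\Pi_i[j]$; also written $F_z$ for $z=(i,j)$\\
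$b(\tau)$ & Vector of the agents' targets at threshold $\tau$\\
$Z^+,\ Z^-,\ Z$ & Surprising acceptances, surprising rejections, and their union\\
$\Phi$ & Potential $\sum_i\ln(1/w_i(\pi_i^*))$\\
$Q(\tau)$ & Change in $\Phi$ caused by a probe at threshold $\tau$, summed over the arms
\end{tabular}
\end{center}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\textbf{Proof Sketch:}
\begin{enumerate}
\item \textbf{Good rounds:} The estimated lists are right in most rounds (Lemma~\ref{lem:est}).
\item \textbf{Surprises:} Surprises exist exactly when the targets are unstable, and in aggregate they point towards every stable matching (Lemma~\ref{lem:surprise}). Probes therefore decrease a market-wide potential, up to a second-order error (Lemma~\ref{lem:probe}).
\item \textbf{Drift:} If some agent aims too low, play rounds decrease the potential. Otherwise, their cost is proportional to the weight of overambitious policies, and probes at thresholds of that size recover twice the cost (Lemma~\ref{lem:drift}). This is why thresholds are drawn on a logarithmic scale.
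\item \textbf{Regret bound:} The potential starts at $H$ and stays nonnegative.
\end{enumerate}

\subsection{Good Rounds}

Call round $t$ \emph{accurate} if $|\hat\mu_{ij}(t)-\mu_{ij}(t)|<\Delta/2$ for all $i$ and $j$.

\begin{lemma}\label{lem:est}
For any $p\in(0,1/2]$, the expected number of inaccurate rounds is at most $4NK(1+2d\ln(1+T))/(p\Delta^2)$.
\end{lemma}
\begin{proof}
We use the standard analysis of the forecaster \eqref{eq:vaw}. Fix agent $i$ and number the sample rounds by $k$. The agent is accepted in all of them, because the proposals are distinct. Let $x_k,r_k,\mu_k,\hat\mu_k$ be the feature, reward, mean and forecast of its arm, and let $V_k,v_k$ be its statistics after the update. Then $\hat\mu_k=x_k^\top V_k^{-1}v_{k-1}$. Define
\[
\ell_k=\min_\theta\Big(\|\theta\|^2+\sum_{l\le k}(r_l-\langle\theta,x_l\rangle)^2\Big)=\sum_{l\le k}r_l^2-v_k^\top V_k^{-1}v_k .
\]
By the Sherman--Morrison formula, $V_{k-1}^{-1}-V_k^{-1}-V_k^{-1}x_kx_k^\top V_k^{-1}$ is positive semidefinite. Expanding $v_k=v_{k-1}+r_kx_k$ gives
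\[
\ell_k-\ell_{k-1}\ge(r_k-\hat\mu_k)^2-r_k^2\,x_k^\top V_k^{-1}x_k .
\]
We sum over $k$ and bound the final $\ell_k$ by taking $\theta=\theta_i$:
\[
\sum_k\big((r_k-\hat\mu_k)^2-(r_k-\mu_k)^2\big)\le1+\sum_kr_k^2\,x_k^\top V_k^{-1}x_k .
\]
Given everything before the $k$-th noise term, the $k$-th summand on the left has mean $(\hat\mu_k-\mu_k)^2$, and $r_k^2$ has mean at most $2$. Moreover,
$x_k^\top V_k^{-1}x_k=1-\det V_{k-1}/\det V_k\le\ln(\det V_k/\det V_{k-1})$. Hence
\[
\E\sum_k(\hat\mu_k-\mu_k)^2\le1+2d\ln(1+T).
\]
Given the history and $e(t)$, agent $i$ samples each arm in round $t$ with probability $p/K$. So the left side equals $\frac pK\E\sum_{t,j}(\hat\mu_{ij}(t)-\mu_{ij}(t))^2$. Finally, sum over $i$ and note that an inaccurate round contributes a squared error of at least $\Delta^2/4$.
\end{proof}

Call round $t$ \emph{good} if it is accurate, $\Delta(t)\ge\Delta$, and $\pi^*(t)=m^*(t)$. This is determined by the history and $e(t)$. The number $T_{\rm bad}$ of other rounds satisfies
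\begin{equation}\label{eq:bad}
\E[T_{\rm bad}]\le\E[C_T(\pi^*,\Delta)]+\frac{4NK(1+2d\ln(1+T))}{p\Delta^2}.
\end{equation}
If $\Delta(t)\ge\Delta$, each of an agent's top $N$ arms has a mean at least $\Delta$ larger than that of every arm below it. So in an accurate round with $\Delta(t)\ge\Delta$, all lists are correct. The estimated and true markets then have the same stable matchings and the same agent-optimal one.

\subsection{Surprises}

Fix a round. In this subsection, stability refers to the rankings $\succ_i$ and the true priorities. Let $b=(b_1,\dots,b_N)$ be any vector of arms, and define
\[
S_j=\{i:j\succeq_i b_i\}.
\]
If $b$ is the vector of targets, then $S_j$ is exactly the set of agents who propose to $j$ when $j$ is probed. For $S_j\ne\emptyset$, let $o_j$ be the member of $S_j$ with the highest priority at $j$. Put
\[
\mathcal A=\{(o_j,j):S_j\ne\emptyset\},\qquad\mathcal B=\{(i,b_i):i\in[N]\}.
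\]
Then $Z^+=\mathcal A\setminus\mathcal B$ is the set of surprising acceptances, and $Z^-=\mathcal B\setminus\mathcal A$ is the set of surprising rejections. Let $Z=Z^+\cup Z^-$.

\begin{lemma}\label{lem:surprise}
\begin{enumerate}
\item[(a)] $Z=\emptyset$ if and only if $b$ is a stable matching.
\item[(b)] Let $m$ be any stable matching, and put $y_{(i,j)}=\one\{m_i\succeq_i j\}$. For every $\tau\in[0,1]$,
\[
\sum_{z\in Z^+}(y_z-\tau)\ \ge\ \sum_{z\in Z^-}(y_z-\tau).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Suppose that $\mathcal A=\mathcal B$. Each arm occurs at most once in $\mathcal A$, so $b$ is a matching. If $j\succ_i b_i$, then $i\in S_j$, and $j$ is held by $o_j\neq i$, who has priority over $i$. Hence $b$ is stable.

Conversely, let $b$ be stable and let $S_j\ne\emptyset$. The holder of $j$, if there is one, belongs to $S_j$. So $(o_j,j)$ would be a blocking pair unless $b_{o_j}=j$. This proves $\mathcal A\subseteq\mathcal B$. For any agent $i$, the set $S_{b_i}$ is nonempty, so $o_{b_i}$ holds $b_i$ and must equal $i$. This proves $\mathcal B\subseteq\mathcal A$.

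(b) For $k\in\{0,1\}$, let $\mathcal A_k$ and $\mathcal B_k$ be the subsets of $\mathcal A$ and $\mathcal B$ on which $y=k$. We construct two injections.

Let $(i,b_i)\in\mathcal B_1$ and put $j=m_i$. Then $i\in S_j$, so $o_j$ either equals $i$ or has priority over $i$. In both cases $m_{o_j}\succeq_{o_j}j$, in the second case because $m$ is stable. Thus $(o_j,j)\in\mathcal A_1$. Different agents give different arms $j$, so $|\mathcal B_1|\le|\mathcal A_1|$.

Let $(o_j,j)\in\mathcal A_0$, so that $o_j$ prefers $j$ to its partner in $m$. By stability, $m$ assigns $j$ to an agent $i$ with priority over $o_j$. Then $i\notin S_j$, which means $b_i\succ_i m_i$. Thus $(i,b_i)\in\mathcal B_0$. Different arms give different agents $i$, so $|\mathcal A_0|\le|\mathcal B_0|$.

Consequently
\[
\sum_{z\in\mathcal A}(y_z-\tau)=(1-\tau)|\mathcal A_1|-\tau|\mathcal A_0|\ \ge\ (1-\tau)|\mathcal B_1|-\tau|\mathcal B_0|=\sum_{z\in\mathcal B}(y_z-\tau).
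\]
Cancelling the terms in $\mathcal A\cap\mathcal B$ completes the proof.
\end{proof}

Write $Z(\tau)$ and $Z^\pm(\tau)$ for these sets when $b=b(\tau)$. They are subsets of the $N^2$ pairs $(i,j)$ with $j$ on the list of $i$. By \eqref{eq:target},
\begin{equation}\label{eq:sign}
F_z<\tau\quad\text{for }z\in Z^+(\tau),\qquad F_z\ge\tau\quad\text{for }z\in Z^-(\tau).
\end{equation}

\subsection{The Potential}

Let $\Phi=\sum_i\ln(1/w_i(\pi_i^*))$. It is nonnegative and initially equals $H$. Suppose that agent $i$ calls $\textsc{Reweight}(P,\sigma)$ with $|\sigma|\le1$, and write $F=w_i(P)$ and $y=\one\{\pi_i^*\in P\}$. Since $e^\sigma\le1+\sigma+\sigma^2$, the change in $\Phi$ is
\begin{equation}\label{eq:step}
\ln\big(1+(e^\sigma-1)F\big)-\sigma y\ \le\ \sigma(F-y)+\sigma^2F .
\end{equation}
Let $Q(\tau)$ be the sum, over $a\in[K]$, of the change in $\Phi$ that a probe of arm $a$ at threshold $\tau$ would cause. Each pair in $Z(\tau)$ accounts for exactly one reweighting in this sum.

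\begin{lemma}\label{lem:probe}
Let $\eta,\tau\in(0,1]$. In every round, $Q(\tau)\le\eta N+2\eta N^2\tau$. If $\pi^*(t)$ is a stable matching for the estimated rankings, then
\[
Q(\tau)\le-\eta\sum_{z\in Z(\tau)}\big(|F_z-\tau|-\eta F_z\big).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:step} and \eqref{eq:sign}, each of the at most $N$ pairs in $Z^-$ contributes at most $\eta$, and each of the at most $N^2$ pairs in $Z^+$ contributes at most $2\eta\tau$. This is the first claim.

Now let $m=\pi^*(t)$ be stable. Then $m_i$ is on the list of $i$. So for every listed arm $j$, including the last, $\pi_i^*\in\Pi_i[j]$ if and only if $m_i\succeq_i j$. With $y$ as in Lemma~\ref{lem:surprise}, inequality \eqref{eq:step} gives
\[
Q(\tau)\le\eta\Big(\sum_{z\in Z^+}(F_z-y_z)-\sum_{z\in Z^-}(F_z-y_z)\Big)+\eta^2\sum_{z\in Z}F_z .
\]
By Lemma~\ref{lem:surprise}(b), replacing every $y_z$ by $\tau$ can only increase the bracket. By \eqref{eq:sign}, the bracket then equals $-\sum_{z\in Z}|F_z-\tau|$.
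\end{proof}

We will integrate this bound with the following fact. For every $F\in\mathbb R$ and every set $X\subset\mathbb R$ of Lebesgue measure $\lambda$,
\begin{equation}\label{eq:int}
\int_X|F-\tau|\,d\tau\ge\lambda^2/4 ,
\end{equation}
because the integral is smallest for an interval centred at $F$.

\subsection{Drift}

Let $\Gamma_t$ be the expected change in $\Phi$ in round $t$, given the history and $e(t)$. Let $I_t=\one\{b(\tau_1)\ne m^*(t)\}$.

\begin{lemma}\label{lem:drift}
In every round, $\Gamma_t\le193N^4\Lambda\gamma$. In a good round,
\[
\Gamma_t\le-\frac\gamma8I_t+\frac\gamma{4T}.
\]
\end{lemma}
\begin{proof}
Put $\rho=p/(K\Lambda)$, so that $\rho\eta=128N^3\gamma$ by \eqref{eq:par}. Sample rounds leave $\Phi$ unchanged. Therefore
\[
\Gamma_t=(1-2p)\,Y+\rho J,\qquad J=\int_{\tau_0}^{\tau_1}Q(\tau)\,\frac{d\tau}\tau ,
\]
where $Y$ is the change caused by a play round. Let $G_i$ be the weight of the policies that recommend an arm strictly above $b_i(\tau_1)$. Then $G_i<\tau_1$ by \eqref{eq:target}, and \eqref{eq:step} gives
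\begin{equation}\label{eq:play}
Y\le\sum_i\Big(2\gamma G_i-\gamma\,\one\{\pi_i^*(s_i(t))\succ_i b_i(\tau_1)\}\Big).
\end{equation}
In every round, $Y\le2\gamma N\tau_1=\gamma/2$. The first part of Lemma~\ref{lem:probe} gives $\rho J\le\frac32\rho\eta N\Lambda=192N^4\Lambda\gamma$. This proves the first claim.

Now let the round be good. Then $m=\pi^*(t)=m^*(t)$ is the agent-optimal stable matching for the estimated rankings.

\medskip\noindent\emph{Case 1: $m_i\succ_i b_i(\tau_1)$ for some agent $i$.}
By \eqref{eq:play}, $Y\le\gamma/2-\gamma$, so $(1-2p)Y\le-\gamma/4$. By Lemma~\ref{lem:probe},
\[
Q(\tau)\le\eta\sum_z\big(\eta F_z-|F_z-\tau|\big)_+ ,
\]
where the sum is over all $N^2$ listed pairs. The summand for $z$ vanishes unless $\tau>(1-\eta)F_z$, and its integral over the real line is $\eta^2F_z^2$. So $z$ contributes to this bound on $J$ only if $0<F_z<\tau_1/(1-\eta)$, and then it contributes at most
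\[
\frac{\eta^3F_z^2}{(1-\eta)F_z}\le\frac{\eta^3\tau_1}{(1-\eta)^2}\le\frac54\eta^3\tau_1 .
\]
Hence $\rho J\le\frac5{16}\rho\eta^3N=\gamma/10$, and $\Gamma_t\le-\gamma/4+\gamma/10\le-\gamma/8$.

\medskip\noindent\emph{Case 2: $b_i(\tau_1)\succeq_i m_i$ for every agent $i$.}
Let $\delta_i$ be the weight of the policies of agent $i$ that recommend an arm strictly above $m_i$, and put $\delta=\min(\tau_1,\max_i\delta_i)$. We have $G_i\le\min(\tau_1,\delta_i)\le\delta$, so
\begin{equation}\label{eq:cost}
(1-2p)Y\le2\gamma N\delta .
\end{equation}
For $0<\tau\le\tau_1$ we have $b_i(\tau)\succeq_i b_i(\tau_1)\succeq_i m_i$. Also, $b_i(\tau)\succ_i m_i$ if and only if $\tau\le\delta_i$. This has three consequences.
\begin{itemize}
\item $I_t=1$ if and only if $\delta=\tau_1$.
\item If $\delta<\tau\le\tau_1$, then $b(\tau)=m$. So $Z(\tau)=\emptyset$ and $Q(\tau)=0$.
\item If $\tau\le\delta$, then some agent strictly prefers its target to its agent-optimal partner. So $b(\tau)$ is not a stable matching, and $Z(\tau)\ne\emptyset$ by Lemma~\ref{lem:surprise}(a).
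\end{itemize}
For $0<\tau\le\delta$, Lemma~\ref{lem:probe} and the inequality $F_z\le\tau+|F_z-\tau|$ give
\begin{equation}\label{eq:scaled}
\frac{Q(\tau)}\tau\le-\eta\sum_{z\in Z(\tau)}\Big(\frac{(1-\eta)|F_z-\tau|}{\delta}-\eta\Big).
\end{equation}

Suppose first that $\delta\ge2\tau_0$. Let $\lambda_z$ be the measure of $\{\tau\in[\tau_0,\delta]:z\in Z(\tau)\}$, and let $\lambda=\sum_z\lambda_z$. These sets cover $[\tau_0,\delta]$, so $\lambda\ge\delta/2$. By Cauchy--Schwarz, $\sum_z\lambda_z^2\ge\lambda^2/N^2$. Integrating \eqref{eq:scaled} and using \eqref{eq:int}, we find
\[
J\le-\eta\lambda\Big(\frac{(1-\eta)\lambda}{4N^2\delta}-\eta\Big)
\le-\eta\lambda\Big(\frac{19}{160N^2}-\frac1{20N^2}\Big)
\le-\frac{\eta\lambda}{16N^2}\le-\frac{\eta\delta}{32N^2}.
\]
Thus $\rho J\le-4\gamma N\delta$. With \eqref{eq:cost} this gives $\Gamma_t\le-2\gamma N\delta$. The right side is negative, and it equals $-\gamma/2$ when $I_t=1$.

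Suppose finally that $\delta<2\tau_0$. Then $I_t=0$. Within $[\tau_0,\tau_1]$, the function $Q$ vanishes outside an interval of length at most $\tau_0$. On that interval, $Q(\tau)/\tau\le\eta^2N^2$ by \eqref{eq:scaled}. Hence
\[
\Gamma_t\le4\gamma N\tau_0+\rho\eta^2N^2\tau_0=(4N+6.4N^3)\gamma\tau_0\le11N^3\gamma\tau_0=\frac\gamma{4T}.\qedhere
\]
\end{proof}

\subsection{Regret}

We sum Lemma~\ref{lem:drift} over the rounds. Since $\Phi$ starts at $H$ and remains nonnegative,
\[
0\le H-\frac\gamma8\,\E\sum_{t\text{ good}}I_t+\frac\gamma4+193N^4\Lambda\gamma\,\E[T_{\rm bad}].
\]
In a good play round with $I_t=0$, every agent proposes to its partner in $m^*(t)$ and is accepted. The expected number of sample and probe rounds is $2pT$. Therefore
\[
\E[M_T]\le2pT+\E[T_{\rm bad}]+\E\sum_{t\text{ good}}I_t
\le2pT+\frac{8H}\gamma+2+1545N^4\Lambda\,\E[T_{\rm bad}].
\]
Substituting $1/\gamma=2560N^5K\Lambda/p$ and \eqref{eq:bad} proves Theorem~\ref{thm:main} for finite classes.

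\subsection{Infinite Classes}\label{app:inf}

We use the experts of \citet{bps}, in the multiclass form of \citet{daniely}. Let $D_i=\Ldim(\Pi_i)$, and fix a deterministic predictor for $\Pi_i$ with mistake bound $D_i$. On histories that no member of $\Pi_i$ explains, let it predict arm $1$. An expert is specified by at most $D_i$ rounds and an arm for each of them. It outputs the specified arm in those rounds and follows the predictor in the others. It always feeds its own output back to the predictor as the true label.

There are at most $(KT+1)^{D_i}$ experts. On any sequence of contexts, one of them agrees with $\pi_i^*$ throughout, namely the one that corrects the predictor's mistakes.

Agent $i$ runs Q-GS with these experts in place of $\Pi_i$. An expert's weight depends only on its past outputs. So all experts that have agreed with $\pi_i^*$ so far have the same weight, and we define $w_i(\pi_i^*)$ to be that weight. At least one of them agrees with $\pi_i^*$ in the next round too. Hence $w_i(\pi_i^*)$ evolves exactly as in \eqref{eq:step}, whichever context the adversary chooses. The potential is nonnegative and starts at no more than $\ln(KT+1)\sum_iD_i$. The rest of the proof is unchanged. \qed

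\section{Proof of Theorem \ref{thm:stable}}\label{app:stable}

Now call a round good if it is accurate, $\Delta(t)\ge\Delta$, and $\pi^*(t)$ is stable. Inequality \eqref{eq:bad} holds with $C'$ in place of $C_T(\pi^*,\Delta)$. Only probes change the weights, so
\[
\Gamma_t=\frac pK\int_0^1Q(\tau)\,d\tau .
\]
By Lemma~\ref{lem:probe}, $\Gamma_t\le3N^2p\eta/K$ in every round.

In a good round, let $\nu_t$ be the probability over $\tau$ that $b(\tau)$ is not a stable matching. Let $\lambda_z$ be the probability that $z\in Z(\tau)$. Lemma~\ref{lem:surprise}(a) gives $\sum_z\lambda_z\ge\nu_t$. We apply Lemma~\ref{lem:probe}, inequality \eqref{eq:int} and $F_z\le1$, and then $(\lambda_z/2-2\eta)^2\ge0$:
\[
\Gamma_t\le-\frac{p\eta}K\sum_z\Big(\frac{\lambda_z^2}4-\eta\lambda_z\Big)
\le-\frac{p\eta}K\sum_z\big(\eta\lambda_z-4\eta^2\big)
\le-\frac{p\eta^2}K\big(\nu_t-4\eta N^2\big).
\]
Summing over the rounds as before yields
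\[
\E[U_T]\le2pT+\E[T_{\rm bad}]+\E\sum_{t\text{ good}}\nu_t
\le2pT+4\eta N^2T+\frac{KH}{p\eta^2}+\Big(1+\frac{3N^2}\eta\Big)\E[T_{\rm bad}].
\]
Setting $p=\eta=T^{-1/4}/2$ gives the theorem. Infinite classes are handled as in Appendix~\ref{app:inf}. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

In the market of Section~\ref{sec:lower}, the feedback in a round depends on $h$ only if both agents propose to arm $1$. We call this a \emph{collision}.

\paragraph{Part (a).} Take a tree of depth $\min(T,\Ldim(\mathcal H))$ in which every branch agrees with a member of $\mathcal H$. Present the contexts along a uniformly random branch, and let $h$ agree with that branch. At each of these steps the current label is a fair coin, independent of what the algorithm has seen. So each step is a mismatch with probability at least $1/2$. Some branch is at least as bad as the average.

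\paragraph{Part (b).} Let $n=\lfloor\sqrt{T/D}\rfloor\ge2$. The contexts are pairs $(l,k)\in[D]\times[n]$. Let $\mathcal H$ consist of the functions that equal $1$ on at most one context $(l,k)$ for each $l$. Predicting $0$ except on contexts already seen with label $1$ makes at most $D$ mistakes, so $\Ldim(\mathcal H)\le D$.

There are $D$ epochs, each made of $n$ blocks of $n$ rounds. Block $k$ of epoch $l$ has context $(l,k)$. Any remaining rounds are arbitrary. Draw $k_1,\dots,k_D$ independently and uniformly from $[n]$, and put $h(l,k)=\one\{k=k_l\}$.

Fix an epoch $l$, and condition on the algorithm's randomness and on $k_1,\dots,k_{l-1}$. Consider the \emph{null run} of this epoch, in which all labels are $0$. Call a block \emph{clean} if the null run has no mismatch in it, and let $u$ be the number of blocks that are not clean. The true run agrees with the null run before block $k_l$.

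If block $k_l$ is clean, the null run has no collision in it. The two runs then agree throughout that block, and all $n$ of its rounds are mismatches in the true run. If block $k_l$ is the $r$-th block that is not clean, the true run has had at least $r-1$ mismatches before it in this epoch. The expected number of mismatches in the epoch is therefore at least
\[
\frac{n-u}n\cdot n+\frac1n\sum_{r=1}^u(r-1)=n-u+\frac{u(u-1)}{2n}\ \ge\ \frac{n-1}2 ,
\]
since the middle expression is decreasing in $u$ on $[0,n]$. We sum over the epochs and use $\lfloor x\rfloor-1\ge x/3$ for $x\ge2$. This gives $\sqrt{DT}/6$ on average over $h$, and hence for some $h$.

\paragraph{Part (c).} Take $D=1$ and $n=\lfloor\sqrt T\rfloor$ in the construction above. Add a \emph{neutral} context, on which every $h$ is $0$ and agent $1$ values arm $2$ at $1$ and arm $1$ at $1/2$. In that context the stable matching gives each agent its best arm, so neither agent can have negative regret.

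Instance $0$ presents all $n$ blocks with $h\equiv0$. For $k\in[n]$, instance $k$ presents only blocks $1,\dots,k$, with $h=1$ on block $k$. In every instance, all later rounds are neutral. Suppose that both agents have expected regret at most $R$ in all these instances.

Among the first $n^2$ rounds of instance $0$, let $W$ count those in which agent $1$ obtains arm $1$, and let $X$ count the collisions. In this instance the regret of agent $2$ is nonnegative in every round, and is at least $1/2$ when agent $1$ obtains arm $1$. So $\E[W]\le2R$. The sum of the two regrets is also nonnegative in every round, and equals $1/2$ in a collision counted by $X$. So $\E[X]\le4R$. Hence some block $k$ contains a collision with probability at most $4R/n$.

Run instances $0$ and $k$ with the same randomness. They agree before block $k$, and they also agree during that block unless instance $0$ has a collision in it. In instance $k$, the expected number of rounds of blocks $1,\dots,k$ in which agent $1$ obtains arm $1$ is therefore at most $2R+n\cdot4R/n=6R$. Its expected reward in these blocks is at most $kn/2+3R$, while its benchmark is $kn/2+n/2$. The neutral rounds cannot reduce its regret. Thus $R\ge n/2-3R$, that is, $R\ge n/8$. \qed

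\end{document}
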